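# The Exact Approximation Error of Online Inducing Points Selection in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Inducing Points Selection (**OIPS**) keeps a sample as an inducing point when its kernel similarity to every current inducing point is below a threshold $\rho$. Galy-Fajou and Opper (2021) bounded the resulting Nyström error by $N-M$ times a factor that tends to one as the number $M$ of inducing points grows. For uniform inputs and small lengthscales in high dimension, we determine the true factor. It is the solution of a scalar fixed-point equation in the spectrum of the kernel. For the squared exponential kernel in dimension $D$, the error passes from one to zero at $\rho\approx\exp(-D/(2e^2))$. At fixed $\rho$ it equals $\exp\big(-(1+o(1))D^2/(4e^2\log(1/\rho))\big)$.

## 1 Introduction

Sparse Gaussian Processes (**GPs**) summarize $N$ observations with $M$ inducing points (**IPs**). For streaming data (Bui et al., 2017), the IPs must be chosen as the samples arrive. Galy-Fajou and Opper (2021) proposed OIPS for this task and stated two guarantees. The first concerns the expected value of $M$ for i.i.d. uniform inputs on a cube and a small lengthscale. The second concerns the Nyström approximation $Q_X$ of the kernel matrix $K_X$. Its proof gives

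$$\|K_X-Q_X\|_F\le \operatorname{tr}(K_X-Q_X)\le (N-M)\left(1-\frac{\rho^2}{1+M(M-1)\rho}\right).\tag{1}$$

The last factor tends to the trivial value $1$ as $M$ grows. Projecting each sample on its nearest IP improves it to $1-\rho^2$. Both bounds suggest that accuracy requires $\rho$ close to one.

We show that in high dimension an exponentially small $\rho$ suffices. We work in the input model of the first guarantee, and our contributions are the following.

- We replace (1) by matching upper and lower bounds on the expected trace, for a broad class of radial kernels (Theorem 1).
- For the squared exponential (**SE**) kernel, we locate the sharp threshold in $\rho$, find the shape of the transition, and compute the error above it, including the leading constant (Theorem 2).

Section 2 reviews earlier guarantees. Section 3 states the main result, Section 4 evaluates it for the SE kernel, and Section 5 discusses its limits. Proofs are in the appendices.

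## 2 Background

### 2.1 Sparse Variational Gaussian Processes

Let $k$ be a kernel with $k(x,x)=1$ and let $Z$ be a set of IPs. The residual variance at $x$ is $v(x;Z)=1-K_{xZ}K_Z^{-1}K_{Zx}$. With $Q_X=K_{XZ}K_Z^{-1}K_{ZX}$,

$$\operatorname{tr}(K_X-Q_X)=\sum_{i=1}^N v(x_i;Z).$$

This trace governs the variational approximation of Titsias (2009). If the labels follow the GP model with noise variance $\sigma_y^2$, the expected KL divergence to the exact posterior lies between $\operatorname{tr}(K_X-Q_X)/(2\sigma_y^2)$ and twice that value (Burt et al., 2019, 2020).

### 2.2 Inducing points selection methods

The OIPS rule is the coherence criterion of Richard et al. (2009). Honeine (2015) studied its worst-case approximation error. Terenin et al. (2024) used separated covering sets of this kind to obtain numerical stability.

Scattered data approximation bounds the error in terms of the covering radius $r$ (Wendland, 2005). Such bounds cannot tend to zero as the dimension grows with $r$ and the lengthscale fixed. Indeed, the hyperplanes $\{x_1\in2r\mathbb Z\}$ come within $r$ of every point. For the SE kernel, observing the GP on all of them leaves the one-dimensional residual, whatever $D$ is.

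Spectral guarantees are known for other selection rules, including uniform sampling (Bach, 2013), randomly pivoted Cholesky (Chen et al., 2025) and determinantal point processes (**DPPs**). A $k$-DPP has expected trace error at most $M+1$ times the eigenvalue tail (Belabbas and Wolfe, 2009; Burt et al., 2019). For the DPP with $L$-ensemble $K_X/\kappa$, the expected error is exactly $\kappa\,\mathbb E M$ (Dereziński et al., 2020). These results do not cover OIPS.

### 2.3 Learning curves

From now on $k(x,x')=k(x-x')$ is a positive, continuous, strictly decreasing function of $|x-x'|$. We choose the unit of length so that $k(x)=\rho$ at $|x|=1$. Let $\omega_D$ be the volume of the unit ball, and put

$$\nu(dx)=\frac{dx}{\omega_D},\qquad \hat\nu(d\xi)=\frac{\omega_D\,d\xi}{(2\pi)^D},\qquad S(\xi)=\int k(x)e^{-i\xi\cdot x}\,\nu(dx).$$

We assume that $k$ is integrable and $S>0$. Note that $\int S\,d\hat\nu=1$. For $m>0$, define $\kappa(m)$ and $\varepsilon(m)$ by

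$$\int\frac{S}{S+\kappa(m)}\,d\hat\nu=m,\qquad \varepsilon(m)=m\,\kappa(m).\tag{2}$$

Since $\varepsilon=\int \kappa S/(S+\kappa)\,d\hat\nu$, the function $\varepsilon$ is decreasing.

Equation (2) is the noiseless case of a classical approximation to GP learning curves (Sollich and Halees, 2002). It is also the population form of the DPP error above. Related formulas have been proved for independent samples under concentration assumptions on the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Here the IPs are dependent, and the required concentration has to be proved.

## 3 Algorithm

### 3.1 The selection rule

In our units, OIPS starts from $Z=\emptyset$ and adds a sample exactly when its distance to every point of $Z$ exceeds $1$.

The inputs are i.i.d. uniform on $\mathcal C=[0,a]^D$, and we write $V=\nu(\mathcal C)$. Letting the lengthscale tend to zero at fixed $\rho$ amounts to $a\to\infty$. We take this limit with

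$$N/V\to t,$$

so $t$ is the mean number of samples in an exclusion ball.

### 3.2 Theoretical guarantees

Put $L=\exp(10^{-4}D)$. We assume

$$1-k(x)\le e^L|x|,\qquad k(x)\le e^L(1+|x|)^{-D-5},\qquad \varepsilon(D)\ge e^{-L}.\tag{3}$$

These conditions are mild because $e^L$ is doubly exponential in $D$.

**Theorem 1.** *There is an absolute constant $D_0$ such that the following holds for $D\ge D_0$ and every kernel as above satisfying (3). Let $1\le t\le L$, and set*

$$m=\log(1+t),\qquad m_\pm=(1\pm1/L)\,m.$$

*As $a\to\infty$ with $N/V\to t$, every limit point of $\mathbb EM/V$ lies in $[m_-,m_+]$. Every limit point $\mathcal E$ of*

$$\frac{\mathbb E\operatorname{tr}(K_X-Q_X)}{N-\mathbb EM}$$

*satisfies*

$$(1-1/L)\,\varepsilon(m_+)\ \le\ \mathcal E\ \le\ (1+1/L)\,\varepsilon(m_-).\tag{4}$$

*For longer streams, with $\liminf N/V\ge L$,*

$$\limsup \frac{\mathbb E\operatorname{tr}(K_X-Q_X)}{N}\le(1+1/L)\,\varepsilon\big((1-1/L)\log(1+L)\big).$$

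The proof is in Appendix A.

**Number of inducing points.** The estimate of $\mathbb EM$ is an auxiliary step. It follows from the standard differential equation method for random greedy independent sets (Bennett and Bohman, 2016). For large $D$ it exceeds the bound in Theorem 1 of Galy-Fajou and Opper. Their proof uses $r\sqrt D/2$, instead of $2r/\sqrt D$, for the side of a cube inscribed in a ball of radius $r$.

**Performance on regression.** The new result is (4). It shows that OIPS, which only compares distances, follows the same error formula as a DPP. By Section 2.1, the same bounds control the expected KL divergence within a factor of two.

The proof starts with a continuous field of noisy observations and gradually exchanges it for the points that OIPS selects. At the exchange rate given by (2), the posterior variance has almost no drift. Moving a regularizer in this way follows the barrier method of Batson et al. (2012) and the stochastic characteristics of von Soosten and Warzel (2019). Concentration comes from the sharp Hausdorff–Young inequality of Beckner (1975), which makes the $L^4$ norm of every relevant function exponentially small in $D$.

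## 4 The squared exponential kernel

In our units the SE kernel is $k(x)=e^{-u|x|^2}$, with $u=\log(1/\rho)$. Put

$$n=\frac D2,\qquad Y=\frac{\big(m\,\Gamma(n+1)^2\big)^{1/n}}{u},\qquad \alpha=\frac Yn.$$

Stirling's formula gives $\alpha=\frac{D}{2e^2u}\big(1+O(\frac{\log D}D)\big)$.

**Theorem 2.** *Let $D\to\infty$ with $1/D\le u\le D$ and $1\le t\le L$. Let $\mathcal E$ be any limit point in Theorem 1.*

1. *If $\alpha\to\alpha_\infty\in(1,\infty]$, then*
$$\mathcal E=(1+o(1))\,c(\alpha_\infty)\,\frac{Y^ne^{-Y}}{\Gamma(n+1)},\qquad c(\alpha)=\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha},\quad c(\infty)=1.$$
2. *If $u=\frac{D}{2e^2}\big(1+s\sqrt{2/D}\big)$ with $s\in\mathbb R$ fixed, then $\mathcal E\to\Phi(s)$, where $\Phi$ is the standard normal distribution function.*
3. *If $\limsup\alpha<1$, then $\mathcal E\to1$.*

The proof is in Appendix B. For fixed $\rho$, part 1 gives

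$$\mathcal E=\exp\left(-(1+o(1))\frac{D^2}{4e^2\log(1/\rho)}\right),$$

whereas the factor in (1) tends to $1$. Even at $\rho=e^{-D/20}$ the error is exponentially small, although the nearest-IP bound $1-\rho^2$ is then exponentially close to one.

## 5 Conclusion

For uniform inputs in high dimension, equation (2) determines the Nyström error of OIPS, and it gives an explicit way to choose $\rho$.

Unlike (1), the result needs a model for the data. It is also asymptotic, and we have not optimized $D_0$ or the exponent in $L$. The two-sided estimate covers up to exponentially many samples per exclusion ball. For longer streams we prove only the upper bound.

## A Proof of Theorem 1: The Nyström error

Throughout, $D$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-L^2})$, with an absolute constant.

### A.1 Notation

**The process.** We use two domains $\Omega\subset\mathbb R^D$. One is the cube $\mathcal C$. The other is a cube $\mathcal T$ of side $b=e^{3L}$, on which the selection rule uses periodic distances. The GP kernel is never periodized. Write $B(x)$ for the unit ball in the distance used by the rule.

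Let samples arrive as a Poisson process of intensity $\nu|_\Omega\otimes dt$. We use the time $\tau=\log(1+t)$, up to $\bar\tau=\log(3L)$. Let $Z_\tau$ be the selected set, and put

$$A_\tau=\Omega\setminus\bigcup_{z\in Z_\tau}B(z),\qquad \mu_\tau=e^\tau\nu|_{A_\tau},\qquad d_\tau(x)=\mu_\tau(B(x)).$$

A point $z$ is added at rate $\mu_\tau(dz)$, and $\mu_\tau\le3L\nu$. We often omit the index $\tau$.

**The feature space.** Fix $\lambda\in[1/2,D]$ and write $\varepsilon=\varepsilon(\lambda)\ge e^{-L}$. Let $\mathcal H$ be the RKHS of $k$ with the equivalent norm

$$\|f\|^2=\varepsilon\|f\|_k^2+\lambda\int f^2d\nu=\int\frac{|\hat f|^2}{s}\,d\hat\nu,\qquad s=\frac{S}{\lambda(S+\kappa(\lambda))}.$$

By (2), $\int s\,d\hat\nu=1$, and $s\le1/\lambda\le2$. Hence the representer $\psi_x$ of evaluation at $x$ satisfies

$$\|\psi_x\|=1,\qquad\int\langle\psi_x,\psi_y\rangle^2\,\nu(dy)=\int s^2d\hat\nu\le2.\tag{5}$$

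For a signed measure $\pi$, let $W_\pi=\int\psi_z\otimes\psi_z\,\pi(dz)$. Put $W=W_{\nu|_\Omega}$. Then $0\preceq W\preceq I/\lambda$ and $\operatorname{tr}W=\nu(\Omega)$.

**The interpolating posterior.** For a positive measure $\pi$, let $G_\pi$ be the reproducing kernel of the squared norm $\|f\|_k^2+\varepsilon^{-1}\int f^2d\pi$. It is the posterior covariance under observations of precision $\pi/\varepsilon$, and it decreases as $\pi$ increases. We use

$$\pi=\lambda\,\nu|_{\Omega^c}+w\,\nu|_\Omega+\sigma^{-1}\sum_{z\in Z}\delta_z,\qquad 0\le w\le\lambda.$$

Then $G_\pi=\varepsilon g$, where

$$g(x,y)=\langle\psi_x,\Sigma\psi_y\rangle,\qquad \Sigma=\Big(I-(\lambda-w)W+\sigma^{-1}\sum_{z\in Z}\psi_z\otimes\psi_z\Big)^{-1}.$$

The case $\sigma=0$ means the limit, that is, exact observations on $Z$.

Put $q(x)=\int_\Omega g(x,y)^2\nu(dy)$. Differentiating the inverse gives $\partial_wg(x,x)=-q(x)$. Adding a point $z$ lowers $g(x,x)$ by $g(x,z)^2/(\sigma+g(z,z))$.

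For $f=\Sigma\psi_x=g(x,\cdot)$ we have $\langle f,(I-\lambda W)f\rangle+wq(x)\le g(x,x)$, and both terms on the left are nonnegative. Together with $W\preceq I/\lambda$, this gives

$$w\,q(x)\le g(x,x),\qquad\|f\|^2\le g(x,x)+\lambda q(x),\qquad\|\Sigma\|\le\lambda/w.\tag{6}$$

**The schedule.** Set

$$\gamma=L^{-10},\qquad\theta=L^{13},\qquad w_1=\gamma/(10\theta).$$

Start from $w(0)=\lambda$. Decrease $w$ at speed $1-4\gamma$ until it reaches $w_1$, then at speed $1/(10\theta)$ until it reaches $0$, where it stays. Thus

$$w(\tau)=0\quad\text{for }\tau\ge\lambda/(1-4\gamma)+\gamma.\tag{7}$$

We take $\sigma=\gamma$ on $\mathcal T$ and $\sigma=0$ on $\mathcal C$. At time zero, $\Sigma=I$ and $g(x,x)=1$.

### A.2 Three tools

**Lemma 1.** *Every $f\in\mathcal H$ satisfies $\int f^4d\nu\le2(4/5)^D\|f\|^4$.*

*Proof.* Beckner's inequality, for the dual measures $\nu$ and $\hat\nu$, states that

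$$\|f\|_{L^4(\nu)}^4\le\Big(\frac{4}{3\sqrt3}\Big)^D\|\hat f\|_{L^{4/3}(\hat\nu)}^4.$$

Hölder's inequality gives $\|\hat f\|_{4/3}^4\le\|\hat f/\sqrt s\|_2^4\,\|\sqrt s\|_4^4\le2\|f\|^4$. Finally, $4/(3\sqrt3)<4/5$. ∎

The next lemma is the argument of Ahlswede and Winter (2002) in continuous time.

**Lemma 2.** *Let $R_\tau$ be a compensated sum of symmetric $j\times j$ matrix jumps, occurring at a bounded total rate. Suppose each jump $X$ has norm at most $L^{-290}$, and the integral of $X^2$ against the jump rate is always at most $L^{-290}I$. Then*

$$\mathbb P\Big(\sup_{\tau\le\bar\tau}\|R_\tau\|>L^{-101}\Big)\le2j\,e^{1-L^4}.$$

*Proof.* Let $\vartheta=\pm L^{105}$. The Golden–Thompson inequality gives

$$\operatorname{tr}e^{\vartheta(R+X)}\le\operatorname{tr}\big(e^{\vartheta R}(I+\vartheta X+\vartheta^2X^2)\big).$$

The compensator cancels the linear term. So $e^{-L^{-80}\tau}\operatorname{tr}e^{\vartheta R_\tau}$ is a supermartingale. Apply the maximal inequality for both signs. ∎

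The third lemma uses the IMS localization identity from spectral theory.

**Lemma 3.** *Suppose $\pi\le D\nu+\gamma^{-1}\sum_{z\in Z}\delta_z$, where the points of $Z$ are more than $1$ apart. Let $\pi'$ be the restriction of $\pi$ to the Euclidean ball of radius $R$ about $x$. Then*

$$G_{\pi'}(x,x)\le G_\pi(x,x)+e^{3L}/R^2.$$

*Proof.* We have $\int(1+|z|)^{-D-1}\nu(dz)=1$. Comparison with disjoint balls of radius $1/2$ gives $\sum_{z\in Z}(1+|y-z|)^{-D-1}\le2\cdot3^D$. By (3),

$$\sup_y\ \varepsilon^{-1}\!\int(1+|y-z|)^4k(y-z)\,\pi(dz)\le e^{2L}(D+2\cdot3^D/\gamma)\le e^{3L}.\tag{8}$$

Work in $L^2(\pi/\varepsilon)$. Let $\mathsf K$ be the integral operator of $k$, and let $k_x=k(x-\cdot)$. Then $G_\pi(x,x)$ is the minimum of

$$J(\phi)=1-2\langle\phi,k_x\rangle+\langle\phi,(I+\mathsf K)\phi\rangle,$$

and $G_{\pi'}(x,x)$ is the minimum over $\phi$ supported in the ball. The unrestricted minimizer satisfies $(I+\mathsf K)\phi=k_x$ and $\|\phi\|^2\le J(\phi)\le1$.

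Put $\chi(y)=(1-|y-x|/R)_+$. Expanding $J(\chi\phi)$ gives

$$J(\chi\phi)-J(\phi)=\langle(1-\chi)^2\phi,k_x\rangle-\frac1{2\varepsilon^2}\iint(\chi(y)-\chi(z))^2k(y-z)\phi(y)\phi(z)\,\pi(dy)\pi(dz).$$

By (8), Cauchy–Schwarz and the Schur test, the right side is at most $(e^{3L/2}+e^{3L}/2)/R^2$. ∎

### A.3 The available set is evenly spread

Fix a net of $\mathcal T$ with mesh $e^{-4L}$ and at most $e^{8DL}$ points.

**Lemma 4.** *On $\mathcal T$, w.o.p., $|d_\tau(y)-1|\le L^{-96}$ for all $\tau\le\bar\tau$ and $y\in A_\tau$.*

*Proof.* Call a net point *live* while no selected point lies within distance $1/2$ of it. Put $\beta(\tau)=L^{-100}e^{3\tau}$. Stop when a live point first has $|d-1|\ge\beta$.

Every $y\in A$ has a live net point $y'$ within $e^{-4L}$, and $|d(y)-d(y')|\le12DLe^{-4L}$. So before stopping, $|d-1|\le1.1\beta$ on $A$.

For a net point $x$, freeze $d(x)$ just before $x$ ceases to be live. Until then its drift is

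$$\int_{B(x)}(1-d(y))\,\mu(dy)+\int_{|z-x|\le1/2}\mu(B(x)\cap B(z))\,\mu(dz).$$

In absolute value this is at most $1.1\beta(1+\beta)+6L2^{-D}\le1.5\beta$. The accumulated drift is therefore at most $\beta(\tau)/2$.

If $|z-x|>1/2$, then $B(x)\cap B(z)$ lies in a ball of radius $\sqrt{15/16}$. Hence the jumps are at most $3L(15/16)^{D/2}\le L^{-298}$. Their squares integrate to at most $L^{-298}\int_{B(x)}d(y)\,\mu(dy)\le4L^{-298}$.

By Lemma 2 and a union bound, w.o.p. all the martingale parts stay below $L^{-101}<\beta/2$. The stopping then does not occur, and $1.1\beta(\bar\tau)\le L^{-96}$. ∎

On either domain, put

$$\Delta_\tau=W_{\mu_\tau}-W,\qquad h_\tau=(1-d_\tau)\,e^\tau\mathbf 1_{A_\tau}.$$

Between jumps, $W_\mu$ has derivative $W_\mu$. Adding $z$ subtracts $X_z=W_{\mu|_{B(z)}}$, and $\int X_z\,\mu(dz)=W_{d\cdot\mu}$. Consequently

$$\Delta_\tau=\int_0^\tau W_{h_{\tau'}\nu}\,d\tau'+R_\tau,\tag{9}$$

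where $R$ is a martingale with jumps $-X_z$. Cauchy–Schwarz and Lemma 1 give

$$\|X_z\|=\sup_{\|f\|\le1}\int_{B(z)}f^2d\mu\le3L\sqrt2\,(4/5)^{D/2}\le L^{-298},\qquad\operatorname{tr}X_z\le3L.\tag{10}$$

**Lemma 5.** *On $\mathcal T$, w.o.p., $\|\Delta_\tau\|\le L^{-90}$ for all $\tau\le\bar\tau$.*

*Proof.* Let $P$ project on the eigenvectors of $W$ with eigenvalue above $L^{-200}$. Its rank is at most $L^{200}\nu(\mathcal T)\le e^{8DL}$. From $0\preceq W_\mu\preceq3LW$ we get $\|W_\mu(I-P)\|\le3\sqrt2L^{-99}$, and so $\|\Delta-P\Delta P\|\le L^{-98}$.

By Lemma 4, the integral in (9) has norm at most $6\bar\tau L^{-95}\le L^{-94}$ w.o.p. By (10),

$$\int(PX_zP)^2\,\mu(dz)\preceq L^{-298}\,PW_{d\cdot\mu}P\preceq18L^{-296}I.$$

Lemma 2 therefore gives $\|PR_\tau P\|\le L^{-101}$ throughout, w.o.p. Add the three bounds. ∎

### A.4 Upper bound on the variance

**Lemma 6.** *On $\mathcal T$, w.o.p., $g_\tau(x,x)\le1+2\gamma$ for all $x\in\mathcal T$ and $\tau\le\bar\tau$.*

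*Proof.* Stop when $\|\Delta\|>L^{-90}$ or when $g(x,x)$ reaches $1+\gamma$ at a net point. A posterior covariance is dominated by the prior. So for $|x-x'|\le e^{-4L}$,

$$\big|\sqrt{g(x,x)}-\sqrt{g(x',x')}\big|\le\sqrt{2(1-k(x-x'))/\varepsilon}\le\sqrt2e^{-L}.$$

Before stopping, we thus have $g(z,z)\le1+2\gamma$ on all of $\mathcal T$.

Fix a net point $x$, and write $f=g(x,\cdot)$ and $q=q(x)$. By (6),

$$\int f^2d\mu\ge q-L^{-90}\|f\|^2\ge(1-\gamma)q-2L^{-90}.\tag{11}$$

Adding $z$ lowers $g(x,x)$ by at least $f(z)^2/(1+3\gamma)$. The drift of $e^{\theta g(x,x)}$, divided by its value, is therefore at most

$$\mathcal D=\theta|w'|q+\int\Big(e^{-\theta f(z)^2/(1+3\gamma)}-1\Big)\mu(dz).$$

We show that $\mathcal D\le1$ in both parts of the schedule.

*Case $w>w_1$.* By (6), $\|f\|^2\le2(1+D/w_1)\le L^{24}$. Use $e^{-y}-1\le-y+y^2/2$, then (11) and Lemma 1:

$$\mathcal D\le\theta q\Big(1-4\gamma-\frac{1-\gamma}{1+3\gamma}\Big)+2\theta L^{-90}+3L\theta^2(4/5)^DL^{48}\le1.$$

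Here the first bracket is negative.

*Case $w\le w_1$.* We have $f(z)^2\le g(x,x)g(z,z)\le4$. The integrand in $\mathcal D$ is thus at most $e^{-f(z)^2/4}-1\le-f(z)^2/8$. By (11),

$$\mathcal D\le q/10-(1-\gamma)q/8+L^{-90}\le1.$$

It follows that the stopped process $e^{\theta g_\tau(x,x)-\tau}$ is a supermartingale. The probability that $g(x,x)$ reaches $1+\gamma$ by the stopping time is at most $e^{\bar\tau-\theta\gamma}=3Le^{-L^3}$. A union bound over the net and Lemma 5 finish the proof. ∎

We now return to $\mathcal C$. Call $x\in\mathcal C$ *deep* if its distance to the boundary exceeds $b$. The remaining points have measure $o(V)$ as $a\to\infty$.

**Lemma 7.** *For each deep $x$, w.o.p. the process on $\mathcal C$ satisfies the following for all $\tau\le\bar\tau$:*

- *$|h_\tau(x)|\le3L^{-95}$;*
- *$g_\tau(x,x)\le1+3\gamma$;*
- *if $w(\tau)=0$, then $v(x;Z_\tau)\le(1+3\gamma)\varepsilon$.*

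*Proof.* Center $\mathcal T$ at $x$, and drive both processes with the same arrivals. We use the usual chain argument for sequential packing (Penrose and Yukich, 2002).

The decision on a sample depends only on the decisions on earlier samples within distance $1$. Consider chains of samples that start within $b/4+1$ of $x$, have decreasing arrival times, and take steps of length at most $1$. The expected number of chains with $j=\lfloor b/8\rfloor$ members is at most $b^D(3L)^j/j!\le e^{-L^2}$.

If there is no such chain, all chains stay more than $1$ away from the boundary of $\mathcal T$. The two selected sets then agree within distance $b/4+1$ of $x$ at all times. The first claim now follows from Lemma 4.

Next, keep only those observations of the $\mathcal T$ model that lie within $b/4$ of $x$. By Lemmas 3 and 6, they leave a variance at $x$ of at most

$$(1+2\gamma)\varepsilon+16e^{-3L}\le(1+3\gamma)\varepsilon.$$

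The $\mathcal C$ model contains at least this information, which gives the second claim. When $w=0$, the retained observations are only noisy values at points of $Z_\tau$, which gives the third. ∎

We record two consequences on $\mathcal C$, for sufficiently large $a$. Since $|h|\le9L^2$ always, Lemma 7 gives $\mathbb E\int h_\tau^2\,d\nu\le10L^{-190}V$. The derivative of $\mathbb E\mu_\tau(\mathcal C)$ is $\mathbb E\int h_\tau\,d\nu$. Hence

$$\big|\mathbb E\mu_\tau(\mathcal C)/V-1\big|\le L^{-94}.\tag{12}$$

By (5) and the Schur test, the Hilbert–Schmidt norm satisfies $\|W_{h\nu}\|_{\rm HS}^2\le2\int h^2d\nu$. By (10),

$$\mathbb E\|R_\tau\|_{\rm HS}^2=\mathbb E\int_0^\tau\!\!\int\|X_z\|_{\rm HS}^2\,\mu(dz)\,d\tau'\le9\bar\tau L^{-296}V.$$

Substituting in (9) gives

$$\mathbb E\|\Delta_\tau\|_{\rm HS}^2\le L^{-180}V.\tag{13}$$

### A.5 Lower bound on the variance

**Lemma 8.** *Suppose $\tau\le\bar\tau$ and $w(\tau)\ge\lambda/L^2$. For sufficiently large $a$,*

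$$\frac1V\,\mathbb E\int_{\mathcal C}\big(\varepsilon-v(x;Z_\tau)\big)_+\,\nu(dx)\le L^{-5}\varepsilon.$$

*Proof.* Write $g(x)=g(x,x)$. All integrals are over $\mathcal C$. Up to time $\tau$ we have $w'=-(1-4\gamma)$ and $g\le\|\Sigma\|\le L^2$. Lemma 7 and (12) therefore give

$$\mathbb E\int(g-1)_+\,d\nu\le4\gamma V,\qquad\mathbb E\int(g-1)_+\,d\mu\le4\gamma V.\tag{14}$$

Let $y=V^{-1}\mathbb E\int(1-g)\,d\nu$, so that $y(0)=0$. The update rules of Section A.1 give

$$Vy'=\mathbb E\Big[\int\frac qg\,d\mu-(1-4\gamma)\int q\,d\nu\Big].$$

By (6), $q/g=q+(q/g)(1-g)\le q+(1-g)_+/w$. We also have the identities

$$\int q\,d\mu-\int q\,d\nu=\operatorname{tr}(\Sigma W\Sigma\Delta),$$

$$\int(1-g)_+\,d\mu=\int(1-g)\,d\nu+\operatorname{tr}((I-\Sigma)\Delta)+\int(g-1)_+\,d\mu.$$

We bound the two traces. Since $\|W\|_{\rm HS}^2\le2V$, we have $\|\Sigma W\Sigma\|_{\rm HS}\le L^4\sqrt{2V}$.

Put $\Sigma^0=(I-(\lambda-w)W)^{-1}$. Then $\Sigma^0-I=(\lambda-w)\Sigma^0W$, and $\Sigma^0-\Sigma$ has rank at most $|Z|$ and norm at most $L^2$. Thus

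$$\|I-\Sigma\|_{\rm HS}\le L^2\big(D\sqrt{2V}+\sqrt{|Z|}\big),\qquad\mathbb E|Z|\le3LV.$$

By (13) and Cauchy–Schwarz, both traces have expected absolute value at most $L^{-85}V$.

Finally, $\mathbb E\int q\,d\nu\le2V/w$ by (6) and (14). Collecting the terms gives

$$y'\le(y+13\gamma)/w.$$

Gronwall's inequality yields $y\le13\gamma(\lambda/w)^{1/(1-4\gamma)}\le13L^{-6}$. With (14), this gives $V^{-1}\mathbb E\int(1-g)_+\,d\nu\le L^{-5}$. The claim follows because $v(x;Z_\tau)\ge\varepsilon g(x)$. ∎

### A.6 Return to a fixed number of samples

The Poisson points in order of arrival are i.i.d. uniform. Let $Z^{(i)}$ and $A^{(i)}$ be the selected and available sets after $i$ of them.

By (12), $\mathbb E|Z_m|=\int_0^m\mathbb E\mu_\tau(\mathcal C)\,d\tau$ lies within a factor $1\pm L^{-94}$ of $mV$. The number of arrivals by time $\tau=m$ differs from $N$ by $o(V)$ in mean, and each arrival adds at most one IP. This proves the claim on $\mathbb EM$. Since $m/t\le\log2$, it also gives $N-\mathbb EM\ge N/4$ for large $a$.

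A selected sample has zero residual, and deleting a rejected sample does not change the selected set. So, for an independent uniform $x$ and $v=v(x;Z^{(N-1)})$,

$$\mathbb E\operatorname{tr}(K_X-Q_X)=\sum_{i=1}^N\mathbb E\big[\mathbf 1\{x\notin A^{(i-1)}\}\,v\big],\qquad\sum_{i=1}^N\mathbb P(x\notin A^{(i-1)})=N-\mathbb EM.\tag{15}$$

Put $\tau_\pm=(1\pm L^{-2})m\le\bar\tau$. With probability tending to one, $Z_{\tau_-}\subset Z^{(N-1)}\subset Z_{\tau_+}$.

First take $\lambda=m_-$. Then $w(\tau_-)=0$ by (7). Lemma 7, together with $v\le1$ and $\varepsilon(m_-)\ge e^{-L}$, gives

$$\limsup\ \mathbb E\big(v-\varepsilon(m_-)\big)_+\le4\gamma\,\varepsilon(m_-).\tag{16}$$

Next take $\lambda=m_+$. Then $w(\tau_+)\ge m(L^{-1}-L^{-2})\ge\lambda/L^2$, and Lemma 8 gives

$$\limsup\ \mathbb E\big(\varepsilon(m_+)-v\big)_+\le L^{-5}\varepsilon(m_+).\tag{17}$$

Inserting (16) and (17) in (15) yields

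$$(1-4L^{-5})\,\varepsilon(m_+)\le\mathcal E\le(1+16\gamma)\,\varepsilon(m_-),$$

which implies (4).

If $\liminf N/V\ge L$, then (16) still holds with $t=L$, because further IPs only lower $v$. By (15), $\mathbb E\operatorname{tr}(K_X-Q_X)\le N\,\mathbb Ev$. This proves the last claim. ∎

## B Proof of Theorem 2: Evaluating the fixed point

Use the variable $y=|\xi|^2/(4u)$. The Gaussian integral and $\omega_D=\pi^n/\Gamma(n+1)$ give

$$S=\Gamma(n+1)u^{-n}e^{-y},\qquad\hat\nu\{y\le y_0\}=\frac{(uy_0)^n}{\Gamma(n+1)^2}.$$

Thus $\hat\nu\{y\le Y\}=m$. The spectral tail beyond these modes is

$$\varepsilon^*(m)=\int_{y>Y}S\,d\hat\nu=\mathbb P(\mathrm{Gamma}(n,1)>Y).$$

For $0<m'<m$ we have

$$\varepsilon^*(m)\le\varepsilon(m)\le\frac{m}{m-m'}\,\varepsilon^*(m').\tag{18}$$

For the upper bound, splitting the integral in (2) gives $m\le m'+\varepsilon^*(m')/\kappa$. For the lower bound, let $S_Y$ be the value of $S$ at $y=Y$. Then (2) gives

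$$\frac{\varepsilon^*(m)}{S_Y+\kappa}\le\int_{y>Y}\frac S{S+\kappa}\,d\hat\nu=\int_{y\le Y}\frac\kappa{S+\kappa}\,d\hat\nu\le\frac{m\kappa}{S_Y+\kappa}.$$

**The hypotheses.** For $1/D\le u\le D$, the first two conditions in (3) hold even with $e^L$ replaced by $e^{O(D\log D)}$. The third follows from (18), since $\varepsilon^*(D)\ge e^{-O(D^3)}$.

Replacing $m$ by $m_\pm$ changes $Y$ by $O(D^2/L)=o(1)$ and $Y^n$ by a factor $1+o(1)$. By (4), it therefore suffices to prove the three claims for $\varepsilon(m)$, with any $m\in[1/2,D]$.

**Part 1.** Write $\kappa=\Gamma(n+1)u^{-n}e^{-Y+s_D}$, so that

$$\varepsilon(m)=e^{s_D}\,\frac{Y^ne^{-Y}}{\Gamma(n+1)}.$$

Let $U$ be logistic, with $\mathbb P(U>y)=1/(1+e^y)$. Equation (2) becomes $F(s_D)=1$, where

$$F(s)=\mathbb E\Big(1+\frac{U-s}{Y}\Big)_+^n$$

is decreasing in $s$. The integrand is at most $e^{(U-s)/\alpha}$, and $\mathbb Ee^{U/\alpha}=(\pi/\alpha)/\sin(\pi/\alpha)$ for $\alpha>1$.

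If $\alpha_\infty<\infty$, dominated convergence gives $F(s)\to(e^{-s}c(\alpha_\infty))^{1/\alpha_\infty}$ for every $s$. Hence $s_D\to\log c(\alpha_\infty)$.

If $\alpha_\infty=\infty$, Jensen's inequality gives $F(0)\ge1$. For fixed $s>0$, eventually $F(s)\le\exp(-s/\alpha+O(\alpha^{-2}))<1$. Hence $s_D\to0$.

**Parts 2 and 3.** Here $Y=O(D)$. Apply (18) with $m'=m/D$, which changes $Y$ by $O(\log D)=o(\sqrt n)$. The central limit theorem for the Gamma distribution gives

$$\varepsilon(m)=\Phi\big((n-Y)/\sqrt n\big)+o(1).$$

The argument of $\Phi$ tends to $s$ in part 2 and to $+\infty$ in part 3. ∎
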